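# Testing Independence Across Two Parties: The Cost of Privacy and of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independence testing over $[n]\times[m]$, $n\ge m\ge 2$, when the two attributes of each record are held by different parties who may interact for any number of rounds. The distance parameter $\epsilon$ is at most a small absolute constant.

First, suppose the whole transcript, including the verdict, must satisfy pure $\xi$-differential privacy with $\xi\le1$. We show that the sample complexity is
$$\frac{m\sqrt n}{\epsilon^2\xi^2}+\frac{(nm)^{2/3}}{(\epsilon\xi)^{4/3}}$$
up to a factor $O(\sqrt{\log n})$, and up to a constant when $m\ge n^{0.51}$. Thus the additive cost of privacy known for a single curator becomes multiplicative.

Second, without privacy, we show that a protocol with $N$ records must exchange $\tilde\Omega(n^2m/N^2+nm/N+\sqrt m)$ bits. For every sufficiently small constant $\epsilon$, this proves a conjecture of Andoni, Malkin and Nosatzki.

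## 1 Introduction

Deciding whether two attributes of a population are independent is a basic statistical task, and the data involved are often sensitive. Aliakbarpour, Diakonikolas, Kane and Rubinfeld [1] gave a $\xi$-differentially private independence tester with sample complexity
$$O\left(\frac{n^{2/3}m^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{nm}}{\epsilon^2}+\frac{\sqrt{nm\log n}}{\epsilon\sqrt\xi}+\frac{\log n}{\epsilon^2\xi}\right).$$
The first two terms are needed even without privacy [2], so privacy is often free.

That tester reads both attributes of every record. In many applications nobody can do so: a laboratory holds the genotypes and a hospital holds the diagnoses. We study this setting. The records $(X_i,Y_i)$ are drawn independently from an unknown distribution $p$. Alice receives the $X_i$'s and Bob receives the $Y_i$'s. Their protocol is an *$\epsilon$-tester* if the following hold with probability at least $2/3$:

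- **Completeness case:** If $p$ is a product distribution, it accepts.
- **Soundness case:** If $p$ is $\epsilon$-far in $\ell_1$-distance from every product distribution, it rejects.

### 1.1 Our results

Let $n\ge m\ge2$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant.

**Theorem 1.1.** *Let $0<\xi\le1$, and set*
$$N^*=\frac{m\sqrt n}{\epsilon^2\xi^2}+\frac{(nm)^{2/3}}{(\epsilon\xi)^{4/3}}.$$
*There is a $\xi$-private two-party $\epsilon$-tester with $O(N^*)$ records. Every such tester needs $\Omega(N^*/\sqrt{\log n})$ records, and it needs $\Omega(N^*)$ records if $m\ge n^{0.51}$.*

For an $n\times n$ table the answer is $\Theta(n^{3/2}/(\epsilon^2\xi^2))$. For constant $\epsilon$ and $\xi$, a single curator needs $\tilde\Theta(n)$ records, while non-interactive public-coin local privacy needs $\Theta(n^2)$ [3]. In our tester Bob sends one noisy bit per record and Alice announces the verdict. The main work is to show that further interaction gives essentially no improvement.

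The same approach applies to communication. Andoni, Malkin and Nosatzki [4] gave a protocol that uses
$$\tilde O\left(\frac{n^2m}{N^2\epsilon^4}+\frac{nm}{N\epsilon^4}+\frac{\sqrt m}{\epsilon^3}\right)$$
bits whenever $N$ is at least a large constant times the centralized sample complexity. They proved an $\Omega(\sqrt m)$ lower bound for one-way protocols. They conjectured that the entire trade-off is nearly tight in $n$, $m$ and $N$ for two-way protocols.

**Theorem 1.2.** *If a two-party $\epsilon$-tester uses $N$ records and at most $D$ bits, counting the verdict, then*
$$D=\Omega\left(\frac{1}{\epsilon^4\log^2n}\left(\frac{n^2m}{N^2}+\frac{nm}{N}\right)+\frac{\sqrt m}{\epsilon}\right).$$

We do not determine the power of $\epsilon$ in the last term. We also do not treat approximate privacy or unequal privacy parameters.

### 1.2 Our techniques

At a high level, we bound the *curvature* of a protocol, which is a weighted Laplacian of its acceptance probability at the uniform distribution. We first show that every tester yields protocols of large curvature.

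For private protocols, we expose Alice's records from left to right and Bob's from right to left. The opposite orders give an exact fourth-order identity, whose error terms we control with a matrix martingale. For communication, we bound how much a short transcript can reveal about collisions among the records.

### 1.3 Related work

McGregor et al. [5] proved the first strong lower bounds for two-party privacy. We use their observation that, given the transcript, independent inputs remain independent and each coordinate stays nearly uniform. Private estimation with split attributes has been studied for a scalar correlation [6] and for regression [7]. Vepakomma et al. [8] give a private two-party test based on distance correlation. Interactive communication bounds for binary and Gaussian correlations appear in [9, 10].

Several of our ingredients have earlier sources:

- Passing from second-derivative bounds to indistinguishability along a Brownian path comes from Raz and Tal [11] and Wu [12]. Girish et al. [13] prove second-level Fourier bounds for protocols, in a different norm.
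- Conditioning in opposite orders is standard in information complexity [14], as is viewing a protocol as an alternating random walk [15].
- Our hard instances combine Paninski's perturbation [16] with heavy elements as in [2].
- The input modification in Section 3 follows the idea of the bounded-distance coupling in [1, Lemma C.5].
- Our tester uses random hashing as in [3].

## 2 Preliminaries

We write $\lesssim$ for inequalities up to absolute constants, $|\cdot|$ for Euclidean and Frobenius norms, and $\|R\|_2=(\mathbf E|R|^2)^{1/2}$ for a random $R$. Let $L=\log(2n)$.

A protocol may use public and private coins and finitely many discrete messages. Its transcript $\Pi$ includes the public coins and the verdict $o\in\{0,1\}$. It is *$\xi$-private* if, for every value of the public coins, changing one $X_i$ or one $Y_i$ changes the probability of each transcript by a factor of at most $e^\xi$.

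The probability of a partial transcript is a function of $X$ times a function of $Y$. Hence independent inputs $X$ and $Y$ remain independent given any partial transcript. Moreover, a message from one party does not change the conditional law of the other party's input.

Besides textbook tools, we use the following three results.

**Fact 2.1** ([17]; see [18, Section 4]). *Let $s\ge16$. Take $2s$ samples from each of two distributions $p,p'$ on $[n]$, and append two random bits to each sample. There is a statistic $T$ that changes by at most $4$ when one sample changes, has $\mathbf ET=0$ if $p=p'$, and has*
$$\mathbf ET\gtrsim\min\left(s\alpha,\ s^2\alpha^2/n,\ s^{3/2}\alpha^2/\sqrt n\right)\quad\text{if }\|p-p'\|_1\ge\alpha.$$

**Fact 2.2** ([19, Lemma 2.1], with $e^x\le1+x+x^2$ on $[-1,1]$). *Let $M_i$ be symmetric $r\times r$ martingale differences of operator norm at most one. The largest eigenvalue $\lambda$ of $\sum_iM_i-\sum_i\mathbf E[M_i^2\mid\text{past}]$ satisfies $\mathbf Ee^\lambda\le r$.*

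**Fact 2.3** ([20, 21]). *Let the $X_i$ be independent, and let $g_{ij}(X_i,X_j)$, indexed by unordered pairs, have mean zero in each argument. Suppose that $|g_{ij}|\le\alpha$, that $\sum_{j\ne i}\mathbf E[g_{ij}^2\mid X_i]\le\beta^2$ for every $i$, and that $\sum_{i<j}\mathbf Eg_{ij}^2\le\gamma^2$. Then, for an absolute constant $C$ and all $u\ge1$,*
$$\Pr\Big[\Big|\sum_{i<j}g_{ij}\Big|>C(\gamma u+\beta u^{3/2}+\alpha u^2)\Big]\le Ce^{-u}.$$

In Fact 2.3 we have bounded the usual operator-norm parameter by $\gamma$.

## 3 A General Approach to Lower Bounds

In this section, we reduce both lower bounds to bounds on one quantity.

We use the alphabets $\Sigma_n=[n]\times\{\pm1\}$ and $\Sigma_m$. Replacing $n,m$ by $\lfloor n/2\rfloor,\lfloor m/2\rfloor$ affects only the constants in our theorems. For a record $X=(a,\sigma)$, $Y=(b,\tau)$, we call $a$ and $b$ its *cells*, and we define
$$x=\sqrt n\,\sigma e_a,\qquad y=\sqrt m\,\tau e_b,\qquad Z=x\otimes y\in\mathcal H:=\mathbb R^{n\times m}.$$
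For a uniform record, each of these has mean zero and identity covariance. A *weight* $W$ multiplies each entry of an element of $\mathcal H$ by a fixed number $W_{ab}\in[0,1]$.

**Definition 3.1.** The *curvature* of a protocol is
$$\max_W\Big|\mathbf E\Big[o\sum_{i\ne j}\langle Z_i,WZ_j\rangle\Big]\Big|,$$
where the records are independent and uniform over $\Sigma_n\times\Sigma_m$. Given a class of protocols, take the supremum of the curvature over its members with $K$ records. We denote the expectation of this supremum over $K\sim\mathrm{Poi}(k)$ by $\Lambda(n,m,k)$.

**Theorem 3.2.** *Suppose an $\epsilon$-tester over $\Sigma_n\times\Sigma_m$ uses $N$ records, where $\epsilon\le1/13$. For every integer $k\ge15N$,*
$$\text{(a) }\ \Lambda(n,m,k)\gtrsim\frac{nm}{\epsilon^2},\qquad\qquad\text{(b) }\ \Lambda(k+1,m,k+1)\gtrsim\frac{nm}{\epsilon^2}.$$
*If the tester is $\xi$-private, this holds for the class of $5\xi$-private protocols. If it uses $D$ bits, this holds for the class of $D$-bit protocols.*

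**Proof:** For a multiset $\Xi$ of records, let $F(\Xi)$ be the probability that the tester accepts $N$ of them, chosen and ordered at random. Set $F(\Xi)=0$ if there are fewer than $N$.

For $c\in[-1,1]^{n\times m}$, let $p_c$ have density $1+c_{ab}\sigma\tau$ with respect to the uniform distribution. Let $q$ draw $a$ from a distribution $\nu$, chosen below, and draw $\sigma,b,\tau$ uniformly and independently. Let $\Xi_c$ be the Poisson process with intensity $kq+kp_c$, and put $G(c)=\mathbf EF(\Xi_c)$. If $\nu$ is random, this expectation includes $\nu$.

The marginals of $(q+p_c)/2$ do not depend on $c$, and its distance from their product is $\frac1{2nm}\sum_{a,b}|c_{ab}|$. By the triangle inequality, its distance from any product distribution is at least a third of this. By Chebyshev's inequality, $\Xi_c$ has at least $N$ records with probability at least $0.96$. Thus $G(0)\ge0.64$.

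Set $\eta=13\epsilon$. Let the entries of $c$ be independent Brownian motions started at zero, each stopped at $\pm\eta$. The mean stopping time is $\eta^2$. By Markov's inequality, at time $100\eta^2$ at least half of the entries have stopped, with probability at least $0.98$. In that event the distribution is $\epsilon$-far from every product. So at this time $\mathbf EG(c)\le1/3+0.02$.

By Itô's formula, there are a point $c$ and a weight $W$, the indicator of the unstopped entries, with
$$\Big|\sum_{a,b}W_{ab}\,\partial_{ab}^2G(c)\Big|\ge\frac1{200\eta^2}.$$
The derivative of $\mathbf EF(\Xi)$ in the intensity of a point $\omega$ is $\mathbf E[F(\Xi+\omega)-F(\Xi)]$. Also, $c_{ab}\sigma\tau=\langle c,Z\rangle/\sqrt{nm}$ and $\mathbf EZ=0$. Therefore, for independent uniform records $\omega,\omega'$,
$$\Psi:=\mathbf E\big[F(\Xi_c+\omega+\omega')\langle Z,WZ'\rangle\big]\quad\text{satisfies}\quad k^2|\Psi|\ge\frac{nm}{200\eta^2}.\tag{1}$$

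**Part (a):** Let $\nu$ be uniform. Given $\mathrm{Poi}(k)$ uniform records, the parties add a public Poisson process of intensity $kp_c$. They run the tester on a public random selection of $N$ records, and reject if there are too few. By the Mecke formula for Poisson processes, $\mathbf E[o\sum_{i\ne j}\langle Z_i,WZ_j\rangle]=k^2\Psi$, where the sum is over the input records. Now apply Equation 1.

**Part (b):** Choose $f(1),\dots,f(k+1)\in[n]$ independently and uniformly, and let $\nu$ be the empirical distribution of the first $k$ values.

The parties receive $\mathrm{Poi}(k+1)$ uniform records from $\Sigma_{k+1}\times\Sigma_m$. We call Alice's cells *slots*. The slots contain independent $\mathrm{Poi}(1)$ numbers of records. Alice privately redraws the sign of every record whose slot does not contain exactly two records. She then maps slots to $[n]$ using the public map $f$, and the parties continue as in part (a).

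This uses no extra communication. Changing one of Alice's records changes the redrawing status of at most two other records in its old slot and two in its new slot. Couple the fresh signs. Then the tester's input changes in at most five positions, so a $\xi$-private tester gives a $5\xi$-private protocol.

For each fixed $f$, use the weight $W'_{rb}=W_{f(r),b}$. Only pairs in the same slot contribute to $\sum_{i\neq j}\langle Z_i,W'Z_j\rangle$. Such a pair contributes $(k+1)\psi$, where $a$ is the image of the slot and
$$\psi=mW_{ab}\,\mathbf 1\{b=b'\}\,\sigma\sigma'\tau\tau'.$$
Slots with more than two records contribute zero in expectation, because their original signs are independent of the verdict.

A given slot has exactly two records with probability $1/(2e)$, and it then contains two ordered pairs. The other $k$ slots and the public records together have the law of $\Xi_c$. Hence, averaging over $f$,
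$$\mathbf E\Big[o\sum_{i\ne j}\langle Z_i,W'Z_j\rangle\Big]=\frac{(k+1)^2}{e}\,\mathbf E\big[F(\Xi_c+\omega+\omega')\psi\mid a=a'\big]=\frac{(k+1)^2}{e}\Psi .$$
The last step uses $\langle Z,WZ'\rangle=n\mathbf 1\{a=a'\}\psi$. Equation 1 completes the proof. □

Next, we prepare the curvature bounds. Write $Z_I=\sum_{i\in I}Z_i$, and similarly for other sequences. If $I$ is a uniformly random set of indices and $J$ is its complement, then
$$\sum_{i\ne j}\langle Z_i,WZ_j\rangle=4\,\mathbf E_I\langle Z_I,WZ_J\rangle.\tag{2}$$
For each fixed $I$, we may relabel the records so that $I$ precedes $J$.

For uniform records, define two filtrations that run in opposite directions:
$$\mathcal F_i=\sigma(\Pi,Y,X_{\le i}),\qquad\mathcal G_i=\sigma(\Pi,X,Y_{\ge i}).$$
Set
$$u_i=\mathbf E[x_i\mid\Pi,X_{<i}],\quad v_i=\mathbf E[y_i\mid\Pi,Y_{>i}],\quad\tilde x_i=x_i-u_i,\quad\tilde y_i=y_i-v_i,$$
and let $\zeta_i=Z_i-\tilde x_i\otimes\tilde y_i$. By conditional independence, $\mathbf E[\tilde x_i\mid\mathcal F_{i-1}]=0$ and $\mathbf E[\tilde y_i\mid\mathcal G_{i+1}]=0$.

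**Lemma 3.3.** *For every protocol, $\mathbf E[Z_i\mid\Pi]=\mathbf E[\zeta_i\mid\Pi]$, and $\mathbf E[\zeta_i\otimes\zeta_j]=0$ for $i\ne j$.*

**Proof:** The term $\tilde x_i\otimes\tilde y_i$ has mean zero given $\mathcal F_{i-1}$, and also given $\mathcal G_{i+1}$. This proves the first claim. For $i<j$, note that $\zeta_i$ is $\mathcal F_{j-1}$-measurable and $Z_j$ is $\mathcal G_{i+1}$-measurable. Thus
$$\mathbf E[\zeta_i\otimes\zeta_j]=\mathbf E[\zeta_i\otimes Z_j]=\mathbf E[Z_i\otimes Z_j]=0.\qquad\square$$

## 4 Testing Independence Privately

In this section, we prove Theorem 1.1. The lower bound rests on the following lemma, which we prove in Section 4.2.

**Lemma 4.1.** *Let $n\ge m$ and $\xi\le5$. For every $d\ge\max(\xi^2N,m)$, a $\xi$-private protocol with $N$ records has curvature $O(d\sqrt{n\kappa})$, where $\kappa=1+L(1+d/n)^{-1/4}$.*

**Proof of the lower bound in Theorem 1.1:** Let $k=15N$ and $d_0=\xi^2k+m$. For $K\sim\mathrm{Poi}(k)$ records, apply Lemma 4.1 with $d=25\xi^2K+d_0$. Since $\kappa$ decreases in $d$, Theorem 3.2(a) gives
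$$d_0\sqrt{\kappa(d_0)}\gtrsim m\sqrt n/\epsilon^2.$$
We always have $\kappa\lesssim L\lesssim n$. So for small enough $\epsilon_0$ we get $d_0\ge2m$. It follows that $\xi^2k\ge m$ and
$$k\gtrsim\frac{m\sqrt n}{\epsilon^2\xi^2\sqrt L}.\tag{3}$$

If $k\le n$, then Theorem 3.2(b) and Lemma 4.1 give $\xi^2k\sqrt{kL}\gtrsim nm/\epsilon^2$. If $k>n$, the same inequality follows from Equation 3. Together with Equation 3, this yields $N\gtrsim N^*/\sqrt L$.

Finally, suppose $m\gtrsim n^{0.51}$. Equation 3 gives $d_0/n\gtrsim n^{0.01}/\sqrt L$, so $\kappa(d_0)\lesssim1$. The factor $\sqrt L$ then disappears from Equation 3. In this range the first term of $N^*$ dominates the second, up to a constant. □

### 4.1 The Tester

Set $\alpha=\epsilon\xi/(4\sqrt m)$ and $s=\lceil C_2(\sqrt n/\alpha^2+n^{2/3}/\alpha^{4/3})\rceil$. Here $C_1$ is a large constant and $C_2$ is large in terms of $C_1$. The parties run 20 trials in parallel, on disjoint sets of $20s$ records. Each trial is as follows.

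1. Publicly choose a uniformly random function $h:[m]\to\{\pm1\}$.
2. For each record, Bob sends a bit $r_i$. It equals $h(Y_i)$ with probability $e^\xi/(1+e^\xi)$, and $-h(Y_i)$ otherwise.
3. Alice takes the first $2s$ of her values with $r_i=1$ and the first $2s$ with $r_i=-1$. If either group is too small, the trial accepts.
4. She computes the statistic $T$ of Fact 2.1. The trial rejects if $T+\mathrm{Lap}(4/\xi)>C_1\sqrt s$.

Alice rejects if some trial rejects.

**Proof of the upper bound in Theorem 1.1:** Randomized response protects Bob, and the Laplace mechanism protects Alice. The number of records is $O(N^*)$.

Each value of $r_i$ has probability at least $1/4$, so both groups are large enough with high probability. Given $h$ and the bits, the groups are independent samples from the conditional laws $p_+$ and $p_-$ of $X$. By the Efron–Stein inequality, the noisy statistic has variance $O(s+\xi^{-2})=O(s)$. If $\|p_+-p_-\|_1\ge\alpha$, then $\mathbf ET\ge2C_1\sqrt s$. Hence a trial distinguishes this case from $p_+=p_-$ with error at most $0.01$.

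**Completeness case:** Here $p_+=p_-$ for every $h$, so the tester accepts with probability at least $0.8$.

**Soundness case:** Let $\delta$ be $p$ minus the product of its marginals. Put $R=\sum_x|\sum_y\delta(x,y)h(y)|$ and $R_0=\sum_x|\delta(x,\cdot)|\ge\epsilon/\sqrt m$. Khintchine's inequality gives $\mathbf ER\ge R_0/\sqrt2$, and the triangle inequality gives $\|R\|_2\le R_0$. By the Paley–Zygmund inequality, $R\ge R_0/\sqrt8$ with probability at least $1/8$.

Computing the covariance of $\mathbf 1\{X=x\}$ and $r$ in two ways, we get
$$2\Pr[r=1]\Pr[r=-1]\,\big(p_+(x)-p_-(x)\big)=\tanh(\xi/2)\sum_y\delta(x,y)h(y).$$
So with probability at least $1/8$ we have $\|p_+-p_-\|_1\ge2\tanh(\xi/2)R\ge\alpha$. The tester rejects with probability at least $1-(1-0.99/8)^{20}>0.9$. □

### 4.2 Bounding the Curvature

Assume $n\ge m$ and $\xi\le5$. By privacy, the law of $X_i$ given $\mathcal F_{i-1}$ has density in $[e^{-\xi},e^\xi]$ with respect to the uniform distribution. Therefore,
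$$|u_i|\lesssim\xi,\qquad\mathbf E[\tilde x_i\tilde x_i^\top\mid\mathcal F_{i-1}]\preceq e^5\,\mathrm{Id},\qquad\Pr[a_i=a\mid\mathcal F_{i-1}]\le e^5/n.\tag{4}$$
The corresponding bounds hold for Bob.

Let $I$ and $J$ be intervals with $I$ preceding $J$, and let $d\ge\max(m,\xi^2|I|,\xi^2|J|)$. Define
$$U=\sum_{i\in I}x_i\otimes v_i,\qquad V=\sum_{j\in J}u_j\otimes y_j,\qquad Q=\mathbf E\langle U,WV\rangle^2.$$
Conditioning each term first on $\mathcal G_{i+1}$ and then on $\mathcal F_{j-1}$, we obtain
$$\big|\mathbf E[o\langle Z_I,WZ_J\rangle]\big|=\big|\mathbf E[o\langle U,WV\rangle]\big|\le\sqrt Q.\tag{5}$$

We start with the sizes of $U$ and $V$. By definition,
$$U=\zeta_I-\sum_Iu_i\otimes\tilde y_i,\qquad V=\zeta_J-\sum_J\tilde x_j\otimes v_j=\sum_Ju_j\otimes v_j+\sum_Ju_j\otimes\tilde y_j.\tag{6}$$
The sums of $u_i\otimes\tilde y_i$ and of $\tilde x_i\otimes v_i$ are martingales with increments $O(\xi\sqrt m)$ and $O(\xi\sqrt n)$. Their $L^4$ norms are therefore $O(\sqrt{md})$ and $O(\sqrt{nd})$. The sum of $u_j\otimes v_j$ has norm $O(d)$.

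Since $|\zeta_i|\lesssim\xi\sqrt n$, Lemma 3.3 gives $\mathbf E|\zeta_I|^2,\mathbf E|\zeta_J|^2\lesssim nd$. Thus,
$$\mathbf E|U|^2\lesssim A:=nd,\qquad\mathbf E|V|^2\lesssim B:=d\min(n,d).\tag{7}$$

These bounds alone are too weak, and we must also show that $U$ and $WV$ are nearly orthogonal. For $i\in I$, define a random linear map $\beta_i:\mathcal H\to\mathbb R^m$ by
$$\beta_iz=\mathbf E[\tilde y_i\langle U,z\rangle\mid\mathcal G_{i+1}].$$
The terms of $U$ with index at least $i$ are $\mathcal G_{i+1}$-measurable and contribute nothing. So $\beta_i$ depends only on $(\Pi,X_{<i},Y_{>i})$. In particular, it is $\mathcal F_{i-1}$-measurable. We use the following notation:
$$s_I=\sum_I|\beta_i|^2,\qquad\Phi_I(z)=\sum_I|\beta_iz|^2,\qquad\Gamma_Iz=\sum_Ix_i\otimes\beta_iz,$$
$$\Delta_I=\sum_I(x_i\otimes v_i)^{\otimes2},\qquad R_I=\Gamma_I+\Gamma_I^\top-\Delta_I.$$
The last three are operators on $\mathcal H$.

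We define the same objects for $J$ by exchanging the parties and reversing the order. That is, $\beta_jz=\mathbf E[\tilde x_j\langle V,z\rangle\mid\mathcal F_{j-1}]$, $\Gamma_Jz=\sum_J\beta_jz\otimes y_j$, and $\Delta_J=\sum_J(u_j\otimes y_j)^{\otimes2}$.

**Lemma 4.2.** *We have*
$$Q=-\mathbf E\langle WV,R_IWV\rangle-\mathbf E\langle WU,R_JWU\rangle-\mathbf E\langle R_I,WR_JW\rangle.$$
*Moreover, $\mathbf E\Phi_I(WV)\lesssim Q$, $\mathbf E\Phi_J(WU)\lesssim Q$, $\|R_I\|_2^2\lesssim(n+d)A$, and $\|R_J\|_2^2\lesssim dB$.*

**Proof:** Let $T_I=\sum_{k\ne i\in I}Z_k\otimes Z_i$, and define $T_J$ in the same way. The records are independent and centered, so $\mathbf E\langle T_I,WT_JW\rangle=0$.

Consider the expected inner product of $T_I$ with a $\mathcal G_{\min J}$-measurable operator. For $k<i$, conditioning on $\mathcal G_{k+1}$ replaces $Z_k$ by $x_k\otimes v_k$. Next, write $Z_i=x_i\otimes v_i+x_i\otimes\tilde y_i$. The first parts sum to $U\otimes U-\Delta_I$. After conditioning on $\mathcal G_{i+1}$, the second parts sum to $\Gamma_I+\Gamma_I^\top$.

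So we may replace $T_I$ by $U\otimes U+R_I$. This operator is $\mathcal F_{\max I}$-measurable, so by symmetry we may then replace $T_J$ by $V\otimes V+R_J$. Expanding the result proves the identity.

For the bounds, let $\delta_i=\mathbf E[U\mid\mathcal G_i]-\mathbf E[U\mid\mathcal G_{i+1}]$. Replacing $U$ by $\delta_i$ does not change $\beta_i$. The covariance bound in Equation 4 gives
$$|\beta_iz|^2\lesssim\mathbf E[\langle\delta_i,z\rangle^2\mid\mathcal G_{i+1}],\qquad|\beta_i|^2\lesssim\mathbf E[|\delta_i|^2\mid\mathcal G_{i+1}].\tag{8}$$
Since $WV$ is $\mathcal G_{i+1}$-measurable for all $i\in I$, orthogonality of martingale differences gives $\mathbf E\Phi_I(WV)\lesssim Q$. It also gives $\mathbf Es_I\lesssim A$.

Split $\Gamma_I$ using $x_i=\tilde x_i+u_i$. The first part is an $\mathcal F$-martingale with second moment at most $n\mathbf Es_I$. By Cauchy–Schwarz, the second part has squared norm $O(ds_I)$. Finally,
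$$\mathbf E|\Delta_I|^2\lesssim\xi^4\sum_{i,k\in I}\mathbf E\langle x_i,x_k\rangle^2\lesssim nd^2+n^2d.$$
Hence $\|R_I\|_2^2\lesssim(n+d)A$. Symmetrically, $\mathbf E\Phi_J(WU)\lesssim Q$ and $\|R_J\|_2^2\lesssim(m+d)B+md^2+m^2d\lesssim dB$. □

We need two more lemmas. For their proofs, see Section 6.

**Lemma 4.3.** *Let $\rho=\log^2(2+d/n)$. Then $\||U|^2\|_2+\|s_I\|_2\lesssim\rho A$ and $\||V|^2\|_2+\|s_J\|_2\lesssim\rho B$.*

**Lemma 4.4.** *For $0<\theta\le1/n$, there is a random variable $\lambda\ge0$ with $\|\lambda\|_2\lesssim L$ such that, simultaneously for all $z\in\mathcal H$,*
$$|\langle z,R_Iz\rangle|\lesssim\theta n\,\Phi_I(z)+\sqrt{d\,\Phi_I(z)}\,|z|+\left(\theta s_I+\frac\lambda\theta+d\right)|z|^2.$$
*The same holds for $J$, with $\theta\le1/m$ and with $\theta m$ in place of $\theta n$.*

**Proof of Lemma 4.1:** By Equations 2 and 5, it suffices to show that $Q\lesssim\kappa nd^2$. We bound the three terms of the identity in Lemma 4.2. The last one is $O(\sqrt{(n+d)A\cdot dB})=O(nd^2)$.

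For the other two, apply Lemma 4.4 to $z=WV$ and $z=WU$. With a small constant $\gamma$, we use
$$\theta_I=\frac{\gamma}{\max(n,\sqrt{nd})},\qquad\theta_J=\frac{\gamma}{\sqrt B}\le\frac\gamma m.$$
Take expectations and use Cauchy–Schwarz, Equation 7 and Lemma 4.3. We obtain
$$Q\lesssim\gamma Q+\sqrt{nd^2Q}+nd^2+\rho^2(\theta_I+\theta_J)AB+L\rho\left(\frac B{\theta_I}+\frac A{\theta_J}\right).$$
Each of $\theta_IAB$, $\theta_JAB$, $B/\theta_I$ and $A/\theta_J$ is at most $nd^2/\gamma$ if $d\le n$, and at most $(nd)^{3/2}/\gamma$ if $d\ge n$.

Since $Q$ is finite, we can fix $\gamma$ small enough to absorb the first term into the left-hand side. Solving for $Q$ gives
$$Q\lesssim nd^2\left(1+L\rho^2\min\big(1,\sqrt{n/d}\big)\right)\lesssim\kappa nd^2.\qquad\square$$

## 5 Testing Independence with Limited Communication

In this section, we prove Theorem 1.2. We need two curvature bounds. The second does not depend on the number of records.

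**Lemma 5.1.** *Let $n\ge m$ and $D\ge1$. The curvature of a $D$-bit protocol with $N$ records is at most a constant times each of*
$$\text{(i) }\ L\sqrt{Dnm(N+n)},\qquad\qquad\text{(ii) }\ nD^2.$$

**Proof of Theorem 1.2:** By Cauchy–Schwarz, every protocol with $K$ records has curvature at most $K\sqrt{2nm}$. So Theorem 3.2(a) implies $N\gtrsim\sqrt{nm}\ge m$. Set $k=15N+m\lesssim N$.

Theorem 3.2(a) with bound (ii) gives $D\gtrsim\sqrt m/\epsilon$. If $N\ge n$, Theorem 3.2(a) with bound (i) gives $D\gtrsim nm/(\epsilon^4L^2N)$. If $N\le n$, Theorem 3.2(b) with bound (i) gives $Lk\sqrt{Dm}\gtrsim nm/\epsilon^2$, and hence $D\gtrsim n^2m/(\epsilon^4L^2N^2)$. In each case we have obtained the larger of the two terms that depend on $N$. □

### 5.1 Bounding the Curvature

A short transcript can reveal a few records completely, so Equation 4 is no longer available. The next two lemmas replace it. For their proofs, see Section 6.

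Let $\varphi(z)=(\sqrt z-1)^2$ and $\chi(r)=\min(r^2,|r|)$. The function $\varphi$ is convex, it is within constant factors of $\chi(z-1)$, and it is at most $z\ln z-z+1$.

**Lemma 5.2.** *Let $h_t,g_t$ be bounded non-negative martingales starting at one, with final values $h,g$. Suppose that at each step one of them, determined by the past, does not move. Then*
$$\mathbf E\big[|h-1||g-1|\big]\lesssim\mathbf E[\varphi(h)+\varphi(g)].$$

**Lemma 5.3.** *Let $|f_{ij}(X_i,X_j)|\le n$. Suppose that under the uniform distribution, given either argument, $f_{ij}$ has mean zero and second moment at most $n$. If $q$ has density at most $e^K$ with respect to the uniform distribution on $\Sigma_n^N$, where $K\ge1$, then*
$$\sum_{i<j}\chi(\mathbf E_qf_{ij})\lesssim nK^2.$$

**Proof of Lemma 5.1(i):** Use Equation 2, and condition on all the records in $J$. What remains is a $D$-bit protocol on $I$ and a fixed matrix $M=WZ_J$. By Lemma 3.3 for this protocol,
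$$\big(\mathbf E[o\langle Z_I,M\rangle]\big)^2\le\sum_{i\in I}\mathbf E\langle\zeta_i,M\rangle^2.$$

Given $(\Pi,X_{<i},Y_{>i})$, the variables $X_i$ and $Y_i$ are independent. Let $h$ and $g$ be their densities. All integrals below are with respect to uniform probability measures. Put $\psi(x,y)=x^\top My$.

We have $\langle\zeta_i,M\rangle=u_i^\top My_i+\tilde x_i^\top Mv_i$. So its second moment is at most $\mathbf E(u_i^\top My_i)^2+\mathbf E(x_i^\top Mv_i)^2$. By Cauchy–Schwarz,
$$(u_i^\top My)^2=\left(\int(h(x)-1)\psi(x,y)\,dx\right)^2\le2\int\frac{(h(x)-1)^2}{h(x)+1}\psi(x,y)^2\,dx.$$
Pointwise, $g\,(h-1)^2/(h+1)\le2\varphi(h)+|h-1||g-1|$.

For fixed $x$ and $y$, the values $h(x)$ and $g(y)$ satisfy the assumptions of Lemma 5.2 as the messages are revealed. Treating $x_i^\top Mv_i$ symmetrically, we get
$$\mathbf E\langle\zeta_i,M\rangle^2\lesssim\iint\psi(x,y)^2\,\mathbf E\big[\varphi(h(x))+\varphi(g(y))\big]\,dx\,dy.$$
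Now $\int\mathbf E\varphi(h)$ is at most the mutual information $\mathrm I(X_i;\Pi\mid X_{<i})$. By the chain rule, these quantities sum to $O(D)$, and the same holds for $g$. Therefore,
$$\sum_{i\in I}\mathbf E\langle\zeta_i,M\rangle^2\lesssim D\left(n\max_a|M_{a,\cdot}|^2+m\max_b|M_{\cdot,b}|^2\right).$$

It remains to average over the records in $J$. Row $a$ of $Z_J$ is $\sqrt{nm}$ times a sum of randomly signed unit vectors, one for each record in cell $a$. The largest number of records in a cell has expectation $O(N/n+L)$. Hoeffding's inequality in Hilbert space and a union bound give
$$\mathbf E\max_a|M_{a,\cdot}|^2\lesssim nmL(N/n+L).$$
The columns are handled in the same way. The expected bound is thus $O(DL^2nm(N+n))$, as required. □

**Proof of Lemma 5.1(ii):** Fix $i\ne j$, and define
$$P=\sum_a\big|\mathbf E[x_i(a)x_j(a)\mid\Pi]\big|,\qquad P'=\sum_b\big|\mathbf E[y_i(b)y_j(b)\mid\Pi]\big|.$$
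By conditional independence, $|\mathbf E[\langle Z_i,WZ_j\rangle\mid\Pi]|\le PP'$. Also,
$$P\le h:=n\Pr[a_i=a_j\mid\Pi],\qquad P'\le g:=m\Pr[b_i=b_j\mid\Pi].$$
If $h,g\le2$, then $PP'\lesssim\chi(P)+\chi(P')$. Otherwise, $PP'\le hg\lesssim\varphi(h)+\varphi(g)+|h-1||g-1|$. Lemma 5.2 applies to $h$ and $g$, so
$$\mathbf E[PP']\lesssim\mathbf E\big[\chi(P)+\chi(h-1)+\chi(P')+\chi(g-1)\big].\tag{9}$$

Now fix a transcript $\pi$, and let $K=1+\ln(1/\Pr[\pi\mid\text{public coins}])$. The conditional law $q$ of $X$ has density at most $e^K$. Under $q$, the number $h-1$ is the mean of $n\mathbf 1\{a_i=a_j\}-1$. The number $P$ is the mean of $\sum_a\pm x_i(a)x_j(a)$ for suitable fixed signs.

Both families of functions satisfy the assumptions of Lemma 5.3, and the same holds for Bob. Summing Equation 9 over all pairs bounds the curvature by $O((n+m)\mathbf EK^2)$. There are at most $2^{D+1}$ transcripts for each value of the public coins, so $\Pr[K>D+2+u]\le e^{-u}$. Hence $\mathbf EK^2\lesssim D^2$. □

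## 6 Proofs of the Lemmas

**Proof of Lemma 4.3:** Let $\mu(t)$ be the maximum of $\||\zeta_S|^2\|_2$ over intervals $S$ of length at most $t$. Put $r(t)=1+\mu(t)/(n\xi^2t)$.

We have $\zeta_i=u_i\otimes v_i+u_i\otimes\tilde y_i+\tilde x_i\otimes v_i$. The estimates after Equation 6 give $\mu(t)\lesssim(\xi^2t)^2+n\xi^2t$. So $r(t)\lesssim1$ whenever $\xi^2t\le25n$. This includes the first power of two with $\xi^2t\ge n$.

Now suppose $\xi^2t\ge n$. Split an interval of length at most $2t$ into intervals $I,J$ of length at most $t$. Use the definitions of Section 4.2 for these intervals, with $d=\xi^2t$ and $W=\mathrm{Id}$. Then
$$\langle\zeta_I,\zeta_J\rangle=\langle U,V\rangle+\sum_I\langle u_i\otimes\tilde y_i,\zeta_J\rangle+\sum_J\langle U,\tilde x_j\otimes v_j\rangle.$$
The last two sums are martingales. By Equation 4, their second moments are $O(d\,\mathbf E|\zeta_J|^2+d\,\mathbf E|U|^2)=O(nd^2)$.

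By Equation 6, $\||U|^2\|_2+\||V|^2\|_2\lesssim\mu(t)+nd$. Also, $\|R_I\|_2+\|R_J\|_2\lesssim nd$. Applying Cauchy–Schwarz to the identity of Lemma 4.2 gives $Q\lesssim nd(\mu(t)+nd)$. Therefore,
$$\mu(2t)\le2\mu(t)+O\left(\sqrt{nd(\mu(t)+nd)}\right).$$
This implies $\sqrt{r(2t)}\le\sqrt{r(t)}+O(1)$, and hence $r(t)\lesssim\log^2(2+\xi^2t/n)$.

We return to the original intervals. Equation 6 now gives $\||U|^2\|_2+\||V|^2\|_2\lesssim\rho nd$. Its last expression also gives $\||V|^2\|_2\lesssim d^2$. Finally, by Equation 8 and Burkholder's inequality for the conditional square function, $\|s_I\|_2\lesssim\||U|^2\|_2$ and $\|s_J\|_2\lesssim\||V|^2\|_2$. □

**Proof of Lemma 4.4:** Let $S\subseteq I$ be a random set for which the event $i\in S$ is $\mathcal F_{i-1}$-measurable. By Equation 4, there is a constant $C$ such that, for each cell $a$,
$$\mathbf E\exp\Big(\sum_{i\in S}\big(\mathbf 1\{a_i=a\}-C/n\big)\Big)\le1.$$
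So every cell contains at most $C|S|/n+\lambda_S$ records of $S$, where $\lambda_S\ge0$ and $\|\lambda_S\|_2\lesssim L$. Since $|z^\top x_i|^2=n|z_{a_i,\cdot}|^2$, for all $z$ we have
$$\sum_{i\in S}|z^\top x_i|^2\lesssim(|S|+n\lambda_S)|z|^2.\tag{10}$$
Taking $S=I$ gives $\langle z,\Delta_Iz\rangle\lesssim(d+\lambda_I/\theta)|z|^2$.

It remains to bound $\langle z,\Gamma_Iz\rangle=\sum_I\langle z^\top x_i,\beta_iz\rangle$. Call $i$ *large* if $\theta^2n|\beta_i|^2>1/4$, and *small* otherwise. This event is $\mathcal F_{i-1}$-measurable.

**Case 1: large indices.** The set $S$ of large indices has size at most $4\theta^2ns_I$. We use
$$2\big|\langle z^\top x_i,\beta_iz\rangle\big|\le\theta n|\beta_iz|^2+\frac{|z^\top x_i|^2}{\theta n}.$$
By Equation 10, these indices contribute $O(\theta n\Phi_I(z)+(\theta s_I+\lambda_S/\theta)|z|^2)$.

**Case 2: small indices.** Write $x_i=u_i+\tilde x_i$. By Cauchy–Schwarz, the $u_i$'s contribute $O(\sqrt{d\Phi_I(z)}\,|z|)$.

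For the rest, let $H_iz=\tilde x_i\otimes\beta_iz$ for small $i$, and let $H_i=0$ otherwise. The matrices
$$M_i=\theta\begin{pmatrix}0&H_i\\H_i^\top&0\end{pmatrix}$$
are $\mathcal F$-martingale differences. They have operator norm at most one, because $|\tilde x_i|\le2\sqrt n$. By Equation 4,
$$\mathbf E[H_i^\top H_i\mid\mathcal F_{i-1}]\preceq n\beta_i^\top\beta_i,\qquad\mathbf E[H_iH_i^\top\mid\mathcal F_{i-1}]\preceq e^5|\beta_i|^2\,\mathrm{Id}.$$
Let $\lambda_0$ be the positive part of the eigenvalue in Fact 2.2, so $\|\lambda_0\|_2\lesssim L$. Evaluating the corresponding quadratic form at $(\pm z,z)$ gives, for all $z$,
$$2\theta\Big|\sum_i\langle z,H_iz\rangle\Big|\le\theta^2\big(n\Phi_I(z)+e^5s_I|z|^2\big)+2\lambda_0|z|^2.$$

Adding the contributions proves the lemma with $\lambda=\lambda_0+\lambda_I+\lambda_S$. The proof for $J$ is the same, with the filtration $\mathcal G$. □

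**Proof of Lemma 5.2:** Let $\tau$ be the first time at which one of the martingales exceeds two. If there is no such time, then
$$|h-1||g-1|\le(h-1)^2+(g-1)^2\lesssim\varphi(h)+\varphi(g).$$

Otherwise, we use $|h-1||g-1|\le(h+1)(g+1)$. The product $(h_t+1)(g_t+1)$ is a martingale, since only one factor moves at each step. At time $\tau$, one of $h_\tau,g_\tau$ exceeds two and the other does not. Hence,
$$\mathbf E[(h+1)(g+1);\tau<\infty]=\mathbf E[(h_\tau+1)(g_\tau+1);\tau<\infty]\lesssim\mathbf E[\varphi(h_\tau)+\varphi(g_\tau);\tau<\infty].$$
By convexity, the right-hand side is at most $\mathbf E[\varphi(h)+\varphi(g)]$. □

**Proof of Lemma 5.3:** Let $r_{ij}=\mathbf E_qf_{ij}$, and let $w_{ij}$ be $r_{ij}$ clipped to $[-1,1]$. Then $w_{ij}^2\le w_{ij}r_{ij}=\chi(r_{ij})$. Put $S=\sum_{i<j}\chi(r_{ij})$.

First, we bound the contribution of a single index $i$. Let $k_{ij}$ be the expected relative entropy of the law of $X_j$ given $X_i$, under $q$, with respect to the uniform distribution. The chain rule and subadditivity of entropy give $\sum_{j\ne i}k_{ij}\le K$.

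Given $X_i$, Bernstein's moment bound and the Donsker–Varadhan inequality apply to $f_{ij}$. After averaging over $X_i$, they give $|r_{ij}|\lesssim\sqrt{nk_{ij}}+nk_{ij}$. So $\chi(r_{ij})\lesssim nk_{ij}$, and $\sum_{j\ne i}w_{ij}^2\lesssim nK$.

Now apply Fact 2.3 to $T=\sum_{i<j}w_{ij}f_{ij}$ under the uniform distribution, with $\alpha=n$, $\beta^2=O(n^2K)$ and $\gamma^2=nS$. Probabilities under $q$ are larger by a factor of at most $e^K$. Thus, for $u\ge K$,
$$\Pr_q\big[|T|>C'(u\sqrt{nS}+nu^2)\big]\le Ce^{K-u}.$$
Integrating this tail gives $S=\mathbf E_qT\lesssim K\sqrt{nS}+nK^2$. Therefore $S\lesssim nK^2$. □
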